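# Sharp Robust Overfitting Rates for Moreau Envelope Adversarial Training and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao et al. (2024) proposed Moreau envelope-$\mathcal A$ (ME-$\mathcal A$) as a remedy for robust overfitting. Its uniform stability bounds are free of the attack radius and agree with those known for standard training. We determine how far these bounds can be improved. We find the worst-case generalization gap of ME-$\mathcal A$ up to absolute constants, jointly in the sample size $n$, the attack radius $\epsilon$, the weak convexity modulus $l$ and the stepsize schedule. For constant $l$, the gap attains the stability bound $T^q/n$. For small $l$, it can be polynomially smaller than the stability bound, and it depends on $\epsilon$. In the convex case it becomes constant at training time $\min\{n^{3/2},n/\epsilon\}$, and no algorithm with the same training error does better. For every $l$, we identify the largest radius at which adversarial training generalizes as well as standard training.

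## 1 Introduction

Long training seldom harms a neural network on clean data, but in adversarial training the robust test error eventually rises (Rice et al., 2020). Stability analyses trace this robust overfitting to the non-smoothness of the adversarial loss (Xing et al., 2021; Xiao et al., 2022).

Xiao et al. (2024) introduced ME-$\mathcal A$, which runs gradient descent on the Moreau envelope of the empirical risk. They proved generalization bounds of order $\tau/n$ for convex losses, where $\tau$ is the total stepsize, and $T^q/n$ for weakly convex losses. These agree with the bounds of Hardt et al. (2016) for standard training.

Equal upper bounds need not mean equal gaps, since either bound may be loose. We therefore compute the gap itself.

**Table 1.** Bounds on a bounded domain, truncated at 1. The convex rows assume $\tau\ge\sqrt n$.

| | Loss | Algorithm | Bound |
|---|---|---|---|
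| Hardt et al. (2016) | convex, smooth | SGD | $O(\tau/n)$ |
| Xiao et al. (2024) | convex, adversarial | ME-$\mathcal A$ | $O(\tau/n)$ |
| Burla & Livni (2026) | convex, non-smooth | GD | $\Omega(\sqrt{\tau/n^{3/2}})$, excess risk |
| **This paper** | convex, adversarial | ME-$\mathcal A$ | $\Theta\big((1+\frac\tau n)(\frac1{\sqrt n}+\frac{\epsilon^2\tau}n)\big)$ |
| Xiao et al. (2024) | non-convex, adversarial | ME-$\mathcal A$ | $O(T^q/n)$ |
| **This paper** | every $l$ and $\epsilon$ | ME-$\mathcal A$ | $\Theta(\Gamma)$, see (4.1) |

We make three contributions.

1. **The Generalization Gap of ME-$\mathcal A$.** We prove matching upper and lower bounds with no logarithmic loss (Thms. 4.5 and 4.6). Negative curvature amplifies the effect of each sample, and it also acts as an additional attack of radius $\sqrt l$.

2. **Understanding Robust Overfitting.** ME-$\mathcal A$ puts adversarial training on a par with standard training exactly up to a critical radius. This radius rises from $n^{-1/2}$ to $1$ as $l$ goes from $0$ to $1$ (Cor. 5.3). Above it, the attack causes extra overfitting even if the attack and the inner minimization are both exact.

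3. **Beyond ME-$\mathcal A$.** In the convex case, the lower bound holds for every algorithm that reaches the same training error (Thm. 4.7).

## 2 Related Work

**Uniform Stability.** Stability bounds for regularized risk minimization are due to Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2010). Bassily et al. (2020), Xiao et al. (2022) and Y. Zhang et al. (2022) proved lower bounds on stability. Such bounds do not by themselves imply a large generalization gap.

**Smooth Cases.** Lei & Ying (2020) bounded the gap through the mean squared displacement of the model, and we use the same quantity. Their bounds, and those of Nikolakakis et al. (2022), improve on uniform stability when the risk is small. Ours need no such assumption. Richards & Rabbat (2021) showed how weak convexity controls the stability of gradient descent. P. Zhang et al. (2023) proved an $\Omega(\tau/n)$ lower bound on an unbounded domain, where the iterates grow with $\tau$.

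**Non-Smooth Cases.** Shalev-Shwartz et al. (2010) and Feldman (2016) constructed overfitting empirical minimizers. Amir et al. (2021) and Livni (2024) showed that the discretization error of subgradient descent can cause overfitting, a mechanism that ME-$\mathcal A$ avoids.

The closest work is Burla & Livni (2026). They give a non-smooth convex problem in dimension $6n$ on which every $O(n^{-3/2})$-approximate empirical minimizer overfits. They ask about the remaining gap to $\tau/n$ and about smooth losses. We borrow their layout, in which one block of parameters records the sample and drives a second block that overfits. Our tensor encoding of the second block gives the sharp dependence on $\epsilon$ and $l$, at the cost of a much larger dimension.

## 3 Preliminaries of Stability Analysis

Let $W$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$ with $0\in W$. The dataset $S$ consists of $n$ i.i.d. examples $z_i=(x_i,y_i)$ from $\mathcal D$. To avoid questions of measurability, we take $\mathcal D$ to have finite support.

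The attack norm $\|\cdot\|_X$ is any fixed norm in the scale from $\ell_1$ to $\ell_\infty$. A standard loss $g$ defines the adversarial loss
$$h(w;z)=\max_{\|x'-x\|_X\le\epsilon}g(w;x',y),$$
with empirical risk $R_S$ and population risk $R_{\mathcal D}$. For an output $\hat w\in W$, put
$$\mathcal E_{gen}=\mathbb E[R_{\mathcal D}(\hat w)-R_S(\hat w)],\qquad \mathcal E_{opt}=\mathbb E[R_S(\hat w)-\min_WR_S].$$

**Hypothesis Class.** For $\epsilon,l\in[0,1]$, let $\mathcal H(\epsilon,l)$ contain all problems $(W,g,\mathcal D)$, in any dimensions, such that $g$ is continuous in $x$ and the following hold.

1. $\nabla_wg$ is 1-Lipschitz in $w\in\mathbb R^d$, and $g+\frac l2\|w\|^2$ is convex in $w$.
2. $\|\nabla_wg\|\le1$ for $w\in W$.
3. $\|\nabla_wg(w;x,y)-\nabla_wg(w;x',y)\|\le\|x-x'\|_X$.

These are the assumptions of Xiao et al. (2022) with unit constants, together with a bound $l$ on negative curvature. Standard training is the case $\epsilon=0$. The loss $h$ is 1-Lipschitz on $W$, and $h+\frac l2\|\cdot\|^2$ is convex. We write $\partial h(w)=\partial(h+\frac l2\|\cdot\|^2)(w)-lw$.

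**Algorithm.** A *schedule* consists of $p>0$ with $p\ge2l$, an integer $T\ge0$, and stepsizes $0<\alpha_t\le1/p$. Starting from $u^0=0$, ME-$\mathcal A$ with exact inner minimization computes
$$w^t=\arg\min_{w\in W}\Big\{R_S(w)+\frac p2\|w-u^t\|^2\Big\},\qquad v^t=p(u^t-w^t),\qquad u^{t+1}=u^t-\alpha_tv^t .$$
The output is the last inner solution $w^T$. This includes regularized risk minimization ($T=0$) and the proximal point method ($\alpha_t=1/p$). For a given schedule, let $\mathcal G(\epsilon,l)$ be the supremum of $\mathcal E_{gen}$ over $\mathcal H(\epsilon,l)$.

**Notation.** With $1/0=\infty$, define
$$\kappa=\frac{pl}{p-l},\quad \tau_t=\frac1p+\sum_{j<t}\alpha_j,\quad s_t=\min\Big\{\tau_t,\frac1l\Big\},\quad P_t=\prod_{j<t}(1+\kappa\alpha_j),\quad \eta=\epsilon+\sqrt l .$$
We drop the subscript when $t=T$. Note that $l\le\kappa\le\min\{2l,p\}$ and $1/p\le s_t$, and that $P_t\le e^2$ whenever $\tau_t\le1/l$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

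## 4 Generalization Gap of Moreau Envelope-$\mathcal A$

We show that $\mathcal G(\epsilon,l)\asymp\Gamma$, where
$$\boxed{\ \Gamma=\min\Big\{1,\ \delta,\ \frac1{\sqrt n}+(\epsilon+\sqrt l)\,\delta+\delta^2\Big\},\qquad \delta=P\min\Big\{\frac sn,\ \frac{\sqrt s}{n^{3/4}}+\frac{\epsilon s}n\Big\}.\ }\tag{4.1}$$
Here $\delta$ measures how far the output moves when one example is resampled. Uniform stability alone gives the bound $sP/n$. All proofs are in Appendix A.

### 4.1 Upper Bound

The first lemma adapts the approximate co-coercivity of Xiao et al. (2022) to weakly convex losses.

**Lemma 4.1 (Approximate Co-coercivity).** *Let $w,w'\in W$, $G\in\partial h(w;z)$ and $G'\in\partial h(w';z)$. Then $\|G\|\le2$, and*
$$h(w+e;z)\le h(w;z)+\langle G,e\rangle+2\epsilon\|e\|+\tfrac12\|e\|^2\quad\text{for all }e\in\mathbb R^d,\tag{4.2}$$
$$\|G-G'\|^2\le4\langle G-G',w-w'\rangle+24\eta^2.\tag{4.3}$$

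By optimality of $w^t$, we can fix $G_i^t(S)\in\partial h(w^t;z_i)$ such that $v^t-\frac1n\sum_iG_i^t$ lies in the normal cone of $W$ at $w^t$. Let $S^i$ be $S$ with $z_i$ resampled, and define
$$d_t^2=\frac1n\sum_i\mathbb E\|w^t(S)-w^t(S^i)\|^2,$$
$$Z_t=-\frac1n\sum_i\mathbb E\langle G_i^t(S)-G_i^t(S^i),\,w^t(S)-w^t(S^i)\rangle .$$

**Lemma 4.2 (Growth of the Displacement).** *For $t\le T$,*
$$\max_{j\le t}\frac{d_j^2}{P_j^2}\le\frac{12s_t}n\max_{j\le t}\frac{(Z_j)_+}{P_j}.$$
*Since $Z_j\le4d_j$, it follows that $d_t\le48s_tP_t/n$.*

**Lemma 4.3 (Gradient of the Envelope).** *For every $S$ and $t\le T$, $\|v^t\|\le150/s_t$.*

The estimate $Z_t\le4d_t$ recovers the stability bound. The main step is to improve it. A small $v^t$ forces each $G_i^t$, up to an error of order $\eta$, to depend only weakly on the other examples. A bounded vector cannot correlate strongly with $n$ nearly independent fluctuations.

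**Lemma 4.4 (Correlation with a Single Example).** *For $t\le T$, $Z_t\lesssim n^{-1/2}+\eta d_t$.*

**Theorem 4.5 (Upper Bound).** *For all $n\ge1$, $\epsilon,l\in[0,1]$ and all schedules, $\mathcal G(\epsilon,l)\lesssim\Gamma$.*

### 4.2 Lower Bound

**Theorem 4.6 (Lower Bound).** *For all $n\ge1$, $\epsilon,l\in[0,1]$ and all schedules, $\mathcal G(\epsilon,l)\gtrsim\Gamma$.*

The construction assigns to each dataset a unit vector, with neighboring datasets at distance of order $\min\{1,\delta\}$. During the first $s$ units of time, the loss and the attack push the iterate toward the vector of the observed dataset. Negative curvature then multiplies this component by $P$.

**Remark.** Suppose that $\mathcal A$ returns a point of $W$ within $\varepsilon(\mathcal A)$ of each inner minimizer. The exact outer update is $(1+\kappa\alpha_t)$-Lipschitz, so the output moves by at most $3psP\,\varepsilon(\mathcal A)$. Both theorems therefore persist when $\varepsilon(\mathcal A)\le c\,\Gamma/(psP)$ for a small absolute constant $c$.

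### 4.3 Convex Risk Minimization

For $l=0$, Lemma 4.3 gives $\mathcal E_{opt}\le300/\tau$. No algorithm generalizes better at this level of training error.

**Theorem 4.7 (Lower Bound for All Algorithms).** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $\tau\ge C\sqrt n$ and $\epsilon\in[0,1]$. Define $\delta$ and $\Gamma$ by (4.1) with $l=0$, $s=\tau$ and $P=1$. There is a problem in $\mathcal H(\epsilon,0)$, with $W$ the unit ball, on which every randomized algorithm with $\mathcal E_{opt}\le1/\tau$ satisfies*
$$\mathcal E_{gen}\gtrsim\Gamma,\qquad \mathbb E R_{\mathcal D}(\hat w)-R_{\mathcal D}(0)\gtrsim\min\{1,\epsilon\delta+\delta^2\}.$$

The second inequality says that the trained model has a higher robust test loss than the initialization.

**Remark.** Xiao et al. (2024) argue for tightness of $\tau/n$ by subtracting the optimization error from the minimax risk. That argument yields at most $\Omega(n^{-1/2})$, so it certifies tightness only at $\tau\asymp\sqrt n$.

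## 5 Comparison of Adversarial Training with Standard Training

**Corollary 5.1 (Convex Case).** *If $\tau\ge\sqrt n$, then*
$$\mathcal G(\epsilon,0)\asymp\min\Big\{1,\ \Big(1+\frac\tau n\Big)\Big(\frac1{\sqrt n}+\frac{\epsilon^2\tau}n\Big)\Big\}.$$

**Table 2.** Training times $\tau$ at which overfitting occurs in the convex case.

| | Gap starts to exceed $n^{-1/2}$ | Gap is constant |
|---|---|---|
| Uniform stability bound | $\sqrt n$ | $n$ |
| Standard training | $n$ | $n^{3/2}$ |
| Attack radius $\epsilon$ | $\min\{n,\sqrt n/\epsilon^2\}$ | $\min\{n^{3/2},n/\epsilon\}$ |

At $\tau=n$, standard training has gap $O(n^{-1/2})$, while an attack of constant radius can produce a constant gap. The two have the same stability bound.

**Corollary 5.2 (Non-convex Case).** *Let $l=1$, $p=2$, $T\ge1$ and $\alpha_{t-1}=q/(2t)$ with $0<q\le1$. Then $\mathcal G(\epsilon,1)\asymp\min\{1,T^q/n\}$ for every $\epsilon$.*

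Thus the rate $T^q/n$ cannot be improved when $l$ is constant. The next result connects the two cases.

**Corollary 5.3 (Critical Attack Radius).** *Let*
$$\epsilon^*=\begin{cases}n^{-1/2},& l\le n^{-3/2},\\ n^{1/4}\sqrt l,& n^{-3/2}\le l\le n^{-1},\\ n^{-1/4},& n^{-1}\le l\le n^{-1/2},\\ \sqrt l,& l\ge n^{-1/2}.\end{cases}$$
*If $\epsilon\le\epsilon^*$, then $\mathcal G(\epsilon,l)\asymp\mathcal G(0,l)$ for every schedule. If $\epsilon=K\epsilon^*\le1$ with $K\ge1$, then $\mathcal G(\epsilon,l)\gtrsim\sqrt K\,\mathcal G(0,l)$ for some schedule.*

## 6 Conclusion

We have determined the worst-case generalization gap of ME-$\mathcal A$. It depends on the attack radius although the stability bound does not, and in the convex case this dependence is unavoidable for any algorithm that fits the data equally well.

The results have limitations. They concern the output $w^T$, and we do not determine the gap of $u^T$ when the last stepsize is below $1/p$. The hard instances depend on $n$ and the schedule, and their dimension is $\exp(O(n\log n))$. The domain in Thm. 4.6 is a polytope. The sharp rate in a prescribed dimension remains open.

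## A Proof of Theorems

### A.1 Proof of Lemma 4.1

The function $h(\cdot;z)-g(\cdot;z)$ is a maximum of $\epsilon$-Lipschitz functions, so it is $\epsilon$-Lipschitz. Taking directional derivatives gives $\|G-\nabla g(w;z)\|\le\epsilon$. These two facts and the assumptions on $g$ give $\|G\|\le2$ and (4.2).

The convex function $f=h+\frac l2\|\cdot\|^2$ has subgradients $F=G+lw$ and $F'=G'+lw'$. By convexity and (4.2), for every $e$,
$$f(w')+\langle F',w-e-w'\rangle\le f(w-e)\le f(w)-\langle F,e\rangle+2\epsilon\|e\|+\|e\|^2 .$$
Optimizing over $e$ gives
$$f(w)-f(w')-\langle F',w-w'\rangle\ge\tfrac14(\|F-F'\|-2\epsilon)_+^2.$$
Adding the same inequality with $w$ and $w'$ exchanged yields
$$\tfrac12(\|F-F'\|-2\epsilon)_+^2\le\langle F-F',w-w'\rangle\le\langle G-G',w-w'\rangle+4l .$$
Finally, $\|G-G'\|^2\le2(\|F-F'\|-2\epsilon)_+^2+8(\epsilon+l)^2$, which gives (4.3). ∎

### A.2 Proof of Lemmas 4.2 and 4.3

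**Proof of Lemma 4.2.** Let $\Delta$ denote the difference between the runs on $S$ and $S^i$. Put $X_j=-\frac1n\langle\Delta G_i^j,\Delta w^j\rangle$ and $m=p/(p-l)\le2$. The normal cone is monotone and the shared losses are $l$-weakly convex, so
$$-\langle\Delta v^j,\Delta w^j\rangle\le l\|\Delta w^j\|^2+X_j.$$
Equivalently, $(p-l)\|\Delta w^j\|^2\le p\langle\Delta u^j,\Delta w^j\rangle+X_j$. Young's inequality gives
$$\|\Delta w^j\|^2\le m^2\|\Delta u^j\|^2+\frac{2X_j}{p-l}.\tag{A.1}$$
The same argument on a single dataset shows that the inner solution is $m$-Lipschitz in $u$.

We have $\Delta u^{j+1}=(1-p\alpha_j)\Delta u^j+p\alpha_j\Delta w^j$ and $1-p\alpha_j+p\alpha_jm=1+\kappa\alpha_j$. By Cauchy–Schwarz and (A.1),
$$\begin{aligned}\|\Delta u^{j+1}\|^2&\le(1+\kappa\alpha_j)\Big[(1-p\alpha_j)\|\Delta u^j\|^2+\frac{p\alpha_j}m\|\Delta w^j\|^2\Big]\\&\le(1+\kappa\alpha_j)^2\|\Delta u^j\|^2+2(1+\kappa\alpha_j)\alpha_jX_j .\end{aligned}$$

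Take expectations and average over $i$, so that $X_j$ becomes $Z_j/n$. Let $B=\max_{j\le t}(Z_j)_+/(nP_j)$. At step $j$, the average of $\|\Delta u^j\|^2/P_j^2$ increases by at most $2B\alpha_j/P_{j+1}$.

Since $P_{j+1}\ge1$ and $\kappa\alpha_j/P_{j+1}=1/P_j-1/P_{j+1}$, we have $\sum_{j<t}\alpha_j/P_{j+1}\le s_t$. Hence (A.1) gives $d_j^2/P_j^2\le8Bs_t+4B/p\le12Bs_t$ for all $j\le t$. ∎

**Proof of Lemma 4.3.** Let $M(u)$ be the optimal value of the inner problem. We use three inequalities:
$$\|v^{j+1}\|\le(1+\kappa\alpha_j)\|v^j\|,\qquad M(u^{j+1})\le M(u^j)-\frac{\alpha_j}2\|v^j\|^2,$$
$$0\le M(u^j)-\min_WR_S\le3\|v^j\|+2l .$$
The first follows from $u^{j+1}-w^{j+1}=(1-p\alpha_j)(u^j-w^j)+(w^j-w^{j+1})$ and the $m$-Lipschitz property. The second follows by using $w^j$ as a candidate in $M(u^{j+1})$. For the third, weak convexity gives $R_S(w^j)-\min_WR_S\le2\|v^j\|+2l$, and $\frac p2\|u^j-w^j\|^2\le\|v^j\|$ because both points lie in $W$.

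Put $V=e^{-2}\|v^t\|$. If $V\le l$, the claim holds, so assume $V>l$. Since $v^t$ does not depend on $\alpha_t$, we may set $\alpha_t=1/p$. Let $j_0$ be the smallest index with $\sum_{j=j_0}^{t-1}\alpha_j\le1/l$. Then $\sum_{j=j_0}^t\alpha_j\ge s_t$, and the first inequality gives $\|v^j\|\ge V$ for $j_0\le j\le t$.

For these $j$, the other two inequalities give $Y_j:=\sum_{i=j}^t\alpha_i\|v^i\|^2\le10\|v^j\|$. With $Y_{t+1}=0$,
$$s_t\le\sum_{j=j_0}^t\frac{Y_j-Y_{j+1}}{\|v^j\|^2}\le\int_0^\infty\frac{dY}{\max\{V,Y/10\}^2}=\frac{20}V .$$
Thus $\|v^t\|\le20e^2/s_t\le150/s_t$. ∎

### A.3 Proof of Lemma 4.4

Write $w=w^t$, $G_i=G_i^t$ and $\bar G=\frac1n\sum_iG_i$. For vector-valued functions of $S$, put $\langle f,f'\rangle_2=\mathbb E\langle f,f'\rangle$, with norm $\|\cdot\|_2$.

We use the decomposition of Efron & Stein (1981). Every such $f$ is an orthogonal sum $\sum_{I\subseteq[n]}f_I$, where $f_I$ depends only on $(z_i)_{i\in I}$ and has mean zero in each of these variables. Consequently, if $S^J$ is $S$ with the examples in $J$ resampled,
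$$\mathbb E\langle f(S)-f(S^J),f'(S)-f'(S^J)\rangle=2\sum_{I\cap J\ne\emptyset}\langle f_I,f'_I\rangle_2 .\tag{A.2}$$
In particular,
$$d_t^2=\frac2n\sum_I|I|\,\|w_I\|_2^2,\qquad Z_t=-\frac2n\sum_i\sum_{I\ni i}\langle G_{i,I},w_I\rangle_2 .\tag{A.3}$$
Also $\sum_I\|w_I\|_2^2\le1$ and $\sum_I\|G_{i,I}\|_2^2\le4$.

**Step 1: High-degree terms of the subgradients.** We show that for every integer $k\ge1$,
$$E_k:=\frac1n\sum_i\sum_{|I|>k}\|G_{i,I}\|_2^2\lesssim\eta^2+(kn)^{-1/2}.\tag{A.4}$$

Let $J$ contain each index independently with probability $\gamma=1/k$, and put $\omega(j)=1-(1-\gamma)^j$. The datasets $S$ and $S^{J\setminus\{i\}}$ share $z_i$, so (4.3) and (A.2) give
$$\sum_I\omega(|I\setminus\{i\}|)\|G_{i,I}\|_2^2\le4\sum_I\omega(|I\setminus\{i\}|)\langle G_{i,I},w_I\rangle_2+12\eta^2 .$$
Average over $i$. The left side is at least $E_k/2$. For $i\in I$ we have $\omega(|I|-1)=\omega(|I|)-\gamma(1-\gamma)^{|I|-1}$. The averaged sum on the right is therefore $X_1-X_2$, where
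$$X_1=\tfrac12\mathbb E\langle\bar G(S)-\bar G(S^J),w(S)-w(S^J)\rangle,$$
$$X_2=\frac1n\sum_i\sum_{I\ni i}\gamma(1-\gamma)^{|I|-1}\langle G_{i,I},w_I\rangle_2 .$$

Cauchy–Schwarz and the inequality $j\gamma(1-\gamma)^{j-1}\le1$ give $|X_2|\le2\sqrt{\gamma/n}$.

By monotonicity of the normal cone, replacing $\bar G$ by $v^t$ can only increase $X_1$. By (A.2) and $\omega(j)\le\gamma j$, we have $\mathbb E\|w(S)-w(S^J)\|^2\le\gamma nd_t^2$. Lemma 4.3 then gives
$$X_1\le\frac{150}{s_t}\min\{2,\ d_t\sqrt{\gamma n}\}.$$
If $s_t=1/l$, this is $O(l)$. Otherwise $P_t\le e^2$, so $d_t\lesssim s_t/n$ by Lemma 4.2, and $X_1\lesssim\sqrt{\gamma/n}$. This proves (A.4).

**Step 2: Summation over degrees.** Let $k^*$ be the first of $1,2,4,\dots$ such that $k^*\ge n$ or $(k^*n)^{-1/2}\le\eta^2$. Split the sum for $Z_t$ in (A.3) by $|I|$, and apply Cauchy–Schwarz to each part.

- The sets with $|I|=1$ contribute $O(n^{-1/2})$.
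- For a power of two $k<k^*$, the sets with $k<|I|\le2k$ contribute $O(\sqrt{E_kk/n})=O(k^{1/4}n^{-3/4})$. Since $k<n$, these contributions sum to $O(n^{-1/2})$.
- The sets with $|I|>k^*$, if there are any, contribute $O(\sqrt{E_{k^*}}\,d_t)=O(\eta d_t)$. ∎

### A.4 Proof of Thm. 4.5

Let $D=\max_td_t/P_t$. Lemmas 4.2 and 4.4 give $D\lesssim s/n$ and $D^2\lesssim\frac sn(n^{-1/2}+\eta D)$. The latter implies $D\lesssim\sqrt s/n^{3/4}+\eta s/n$. Since $\sqrt l\,s\le\sqrt s$, we obtain $d_T\lesssim\delta$.

By exchangeability,
$$\mathcal E_{gen}=\frac1n\sum_i\mathbb E\big[h(w^T(S^i);z_i)-h(w^T(S);z_i)\big]\le d_T\le2 .$$
Now apply (4.2) to each summand, with subgradient $G_i^T(S)$. By the symmetry between $S$ and $S^i$, the linear terms average to $Z_T/2$. Hence
$$\mathcal E_{gen}\le\tfrac12Z_T+2\epsilon d_T+\tfrac12d_T^2\lesssim n^{-1/2}+\eta\delta+\delta^2.\qquad∎$$

### A.5 Proof of Thm. 4.6

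Put $\bar\delta=\min\{1,\delta\}$. We construct two problems.

- The first has gap $\gtrsim\min\{n^{-1/2},\delta\}$.
- The second has gap $\gtrsim\eta\bar\delta+\bar\delta^2$, provided $\bar\delta\ge C_1/\sqrt n$ for a large absolute constant $C_1$.

If $\bar\delta<C_1/\sqrt n$, the first suffices because $\Gamma\le\bar\delta$. Otherwise the larger of the two gaps is $\gtrsim n^{-1/2}+\eta\bar\delta+\bar\delta^2\ge\Gamma$.

**Step 1: Low-dimensional dynamics.** Let $t_0\le T$ be the last index with $\tau_{t_0}\le1/l$. Since every stepsize is at most $1/(2l)$, we have $\tau_{t_0}\ge s/2$. Telescoping gives
$$w^{t_0}=\sum_{j<t_0}\alpha_j\,p(w^j-u^j)+\frac1p\,p(w^{t_0}-u^{t_0}),\tag{A.5}$$
and the weights $\alpha_j$ and $1/p$ sum to $\tau_{t_0}$.

**Lemma A.1.** *Run ME-$\mathcal A$ on an $l$-weakly convex objective that is a sum of functions of single coordinates. Suppose that the convex domain is closed under coordinatewise minimum and maximum, and that $w^0\ge0$.*

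*(a) Coordinatewise, $0\le u^t\le w^t\le w^{t+1}$.*

*(b) Let $b_t$ and $\bar b_t$ be the same coordinate of $w^t$ and $u^t$. If $b_T\le\frac12$ and $p(b_t-\bar b_t)\ge l\min\{b_t,\frac14\}$ for all $t$, then $b_T\gtrsim Pb_{t_0}$.*

*Proof.* (a) We use the exchange argument of Topkis (1978). Let $u\le u'$ have inner solutions $w,w'$. Replacing these by $w\wedge w'$ and $w\vee w'$ does not increase the sum of the two inner objectives. Uniqueness gives $w\le w'$. By induction, $u^t\le u^{t+1}\le w^t\le w^{t+1}$.

(b) If $p\sum_{j=t_0}^{T-1}\alpha_j<1$, then $P\le e^3$ and (a) suffices. Otherwise let $t_1$ be the first index with $p\sum_{j=t_0}^{t_1-1}\alpha_j\ge1$. Then $P_{t_1}\le e^4$. Since $b_j\ge b_{t_0}$ for $j\ge t_0$, the outer update gives $\bar b_{t_1}\ge(1-e^{-1})b_{t_0}$.

A step with $b_t\le\frac14$ has $b_t\ge\frac p{p-l}\bar b_t$, so it multiplies $\bar b_t$ by at least $1+\kappa\alpha_t$. Any other step increases $\bar b_t$ by at least $\alpha_tl/4$. These other steps therefore have total stepsize at most $2/l$, and they contribute a factor of at most $e^4$ to $P$. Hence $b_T\ge\bar b_T\ge\frac12e^{-8}Pb_{t_0}$. ∎

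**Step 2: The first problem.** Let $W=[-\frac12,\frac12]$ and $g=-\frac12yw-\frac l2w^2$, with $y$ a uniform sign. If $\bar y$ is the sample mean, the gap at $w$ is $\bar yw/2$.

By symmetry, consider $\bar y\ge0$. If $w^T<\frac12$, then $p(w^t-u^t)=\bar y/2+lw^t$ for all $t$. In that case (A.5) and Lemma A.1 give $w^T\gtrsim\bar ysP$. So the gap is always $\gtrsim|\bar y|\min\{1,|\bar y|sP\}$.

By the Paley–Zygmund inequality, $|\bar y|\ge1/(2\sqrt n)$ with probability at least $3/16$. Thus $\mathcal E_{gen}\gtrsim\min\{n^{-1/2},sP/n\}\ge\min\{n^{-1/2},\delta\}$.

**Step 3: Encoding datasets.** Fix a small constant $c_1\le1/16$, and then take $C_1$ large in terms of $c_1$. Put
$$k=\lfloor c_1^2n\bar\delta^2\rfloor,\qquad \sigma=\sqrt{k/n},\qquad N=n^4.$$
Then $k\ge128$, $n\ge C_1^2$ and $c_1\bar\delta/2\le\sigma\le c_1\bar\delta$.

Let $H=\sum_{j=1}^kj^{-1/2}$, $\pi_j=j^{-1/2}/H$ and $\lambda=1/(H\sqrt{n-1})$. Since $\sqrt k\le H\le2\sqrt k$,
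$$\frac1{2n\sigma}=\frac\sigma{2k}\le\lambda\le\frac{2\sigma}k .$$
For an $n$-element set $A\subseteq[N]$ and $y\in A$, define
$$\chi_A=\frac1{\sqrt n}\sum_{y'\in A}e_{y'},\qquad \xi_{A,y}=\frac{\chi_A-\sqrt n\,e_y}{\sqrt{n-1}},\qquad \phi_A=\bigoplus_{j=1}^k\sqrt{\pi_j}\,\chi_A^{\otimes j},$$
$$\psi_{A,y}=\bigoplus_{j=1}^k\sqrt{\frac{\pi_j}j}\sum_{i=1}^j\chi_A^{\otimes(i-1)}\otimes\xi_{A,y}\otimes\chi_A^{\otimes(j-i)} .$$

**Lemma A.2.** *Let $A,B$ be $n$-element sets and $\rho=|A\cap B|/n$.*

*(a) $\phi_A$ and $\psi_{A,y}$ are orthogonal unit vectors, $\sum_{y\in A}\psi_{A,y}=0$, and $\rho^k\le\langle\phi_A,\phi_B\rangle\le1$.*

*(b) If $y\in A\cap B$, then $\langle\psi_{B,y},\phi_A\rangle=-\lambda(1-\rho^k)$ and $\langle\psi_{A,y},\psi_{B,y}\rangle\ge\langle\phi_A,\phi_B\rangle$.*

*(c) If $y\in B\setminus A$ and $\rho=1-1/n$, then $\langle\psi_{B,y},\phi_A\rangle\ge\sigma/8$ and $\langle\phi_A,\phi_B\rangle\ge1-\sigma^2$.*

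*(d) If $y\in A\setminus B$ and $y'\in B\setminus A$, then $\langle\psi_{A,y},\psi_{B,y'}\rangle\le2\sigma^2$.*

*Proof.* The vectors $\chi_A,\xi_{A,y}$ are orthonormal, $\sum_{y\in A}\xi_{A,y}=0$, and $\langle\phi_A,\phi_B\rangle=\sum_j\pi_j\rho^j$. This gives (a). Expanding the tensors gives
$$\langle\psi_{B,y},\phi_A\rangle=\lambda\,(\rho-\mathbf 1[y\in A])\sum_{j=1}^k\rho^{j-1},$$
$$\langle\psi_{A,y},\psi_{B,y'}\rangle=\sum_{j=1}^k\pi_j\Big[\langle\xi_{A,y},\xi_{B,y'}\rangle\rho^{j-1}+(j-1)\langle\xi_{A,y},\chi_B\rangle\langle\xi_{B,y'},\chi_A\rangle\rho^{j-2}\Big],$$
where the last term is absent for $j=1$.

In (b), $\langle\xi_{A,y},\xi_{B,y}\rangle=\frac{n-2+\rho}{n-1}\ge\rho$, and the last term is nonnegative. In (c), use $\rho^k\ge1-\sigma^2\ge\frac14$ and $\lambda k\ge\sigma/2$. In (d), the bracket equals $j\rho^j/(n-1)\le2\sigma^2$. ∎

**Step 4: The second problem.** For parameters $r\in(0,\frac14]$ and $\theta>0$ chosen below, let
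$$Q=\Big\{(a,b):0\le b\le\tfrac12,\ \ 0\le a\le r+\min\{\theta b,r/k\}\Big\},$$
$$W=\operatorname{conv}\{(a\chi_A,b\phi_A):(a,b)\in Q,\ |A|=n\}.$$
Each $w=(w_1,w_2)\in W$ has $\|w_1\|,\|w_2\|\le\frac12$. Moreover,
$$(\langle w_1,\chi_A\rangle,\langle w_2,\phi_A\rangle)\in Q\quad\text{for all }w\in W\text{ and all }A.\tag{A.6}$$
It suffices to check (A.6) at a generator $(a\chi_B,b\phi_B)$. Put $e=\min\{\theta b,r/k\}$. Since $e(\rho-\rho^k)\le r(1-\rho)$, we have $\rho a\le\rho(r+e)\le r+\rho^ke$. Now apply Lemma A.2(a).

Inputs have one coordinate $x_A$ for each $n$-element set $A$. Under $\mathcal D$, the input is $x=0$ and the label $y$ is uniform on $[N]$. Let $\zeta_y(x)$ be the Euclidean projection of
$$\sum_{A\ni y}\Big(x_A-\max_{B\ne A}|x_B|\Big)_+(\psi_{A,y}-\lambda\phi_A)$$
onto $\epsilon\operatorname{conv}\{\psi_{A,y}-\lambda\phi_A:A\ni y\}$.

At any $x$, at most one coefficient is nonzero. Each coefficient is 2-Lipschitz in $\ell_\infty$, and each vector has norm at most $\sqrt2$. Hence $\zeta_y$ is 6-Lipschitz in $\|\cdot\|_X$. Also $\zeta_y(\epsilon e_A)=\epsilon(\psi_{A,y}-\lambda\phi_A)$ for $A\ni y$.

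Define
$$C_y=\big\{w_2:\langle\psi_{A,y}+\sqrt l\,\phi_A,w_2\rangle\le\tfrac14\sqrt l\ \text{ for all }A\ni y\big\},$$
$$g(w;x,y)=-\frac l2\|w_2\|^2+\frac18\Big[-\langle e_y,w_1\rangle+\langle\zeta_y(x),w_2\rangle+\frac12\operatorname{dist}(w_2,C_y)^2\Big].$$
The curvature of $g$ lies between $-l$ and $\frac18$. Since $0\in C_y$, its gradient on $W$ has norm at most $\frac12+\frac18(1+\sqrt2+\frac12)<1$. So the problem belongs to $\mathcal H(\epsilon,l)$. At $x=0$, its adversarial loss is
$$h(w;y)=-\frac l2\|w_2\|^2+\frac18\Big[-\langle e_y,w_1\rangle+\epsilon\max_{B\ni y}\langle\psi_{B,y}-\lambda\phi_B,w_2\rangle+\frac12\operatorname{dist}(w_2,C_y)^2\Big].\tag{A.7}$$
In particular, $h(0;y)=0$ and $|h|\le1$ on $W$.

**Step 5: Reduction to a plane.** With probability at least $1-n^{-2}$, the training labels are distinct. Assume this, and let $A$ be their set.

**Lemma A.3.** *For any $w$, put $a=\langle w_1,\chi_A\rangle$ and $b=\langle w_2,\phi_A\rangle$. The average over $y\in A$ of the bracket in (A.7) is at least*
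$$\varphi(a,b)=-\frac a{\sqrt n}-\epsilon\lambda b+\frac l{2(1+l)}\big(b-\tfrac14\big)_+^2 .$$
*If $w=(a\chi_A,b\phi_A)$ with $b\ge0$, then for each $y\in A$ the three terms of the bracket equal the three terms of $\varphi$.*

*Proof.* For the inequality, keep only $B=A$ in the maximum, and only the half-space indexed by $A$ in $C_y$. Then use $\sum_{y\in A}\psi_{A,y}=0$ and Jensen's inequality.

For the equality, let $y\in A\cap B$, $\omega=\langle\phi_A,\phi_B\rangle$ and $e=\lambda(1-\rho^k)$. By Lemma A.2,
$$\langle\psi_{B,y}-\lambda\phi_B,\phi_A\rangle=-e-\lambda\omega\le-\lambda,$$
with equality at $B=A$. This evaluates the maximum.

Next put $\nu_B=\psi_{B,y}+\sqrt l\,\phi_B$, which has squared norm $1+l$. Lemma A.2(b) and $l\le1$ give
$$\frac{\sqrt l}{1+l}\langle\nu_B,\nu_A\rangle\ge\sqrt l\,\omega-\frac{2l}{1+l}e\ge\sqrt l\,\omega-e=\langle\nu_B,\phi_A\rangle .$$
The projection of $b\phi_A$ onto the half-space indexed by $A$ is $b\phi_A-\frac{\sqrt l}{1+l}(b-\frac14)_+\nu_A$. By the last display, its inner product with $\nu_B$ is at most $\min\{b,\frac14\}\langle\nu_B,\phi_A\rangle\le\frac14\sqrt l$. So this projection lies in $C_y$, which evaluates the distance. ∎

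Suppose that $u^t$ lies in the plane spanned by $(\chi_A,0)$ and $(0,\phi_A)$. By (A.6), projecting $w\in W$ onto this plane keeps it in $W$. By Lemma A.3 and $p>l$, the projection does not increase the inner objective.

By induction, $w^t=(a_t\chi_A,b_t\phi_A)$ and $u^t=(\bar a_t\chi_A,\bar b_t\phi_A)$ for all $t$. The coordinates follow ME-$\mathcal A$ for the objective $\frac18\varphi(a,b)-\frac l2b^2$ on $Q$, so Lemma A.1 applies.

**Step 6: The trajectory reaches $b_T=\frac12$.** Choose $r=\min\{\frac14,\frac s{64\sqrt n}\}$, and choose $\theta$ so that
$$b^*:=\frac r{k\theta}=\frac{\theta s}{32\sqrt n}.$$
Then
$$b^*=\Big(\frac{rs}{32k\sqrt n}\Big)^{1/2}\gtrsim\frac1\sigma\min\Big\{\frac sn,\frac{\sqrt s}{n^{3/4}}\Big\}.$$

Suppose that $b_T<\frac12$. Then the direction $(0,1)$ is feasible at every $(a_t,b_t)$, and optimality gives
$$p(b_t-\bar b_t)\ge\frac{\epsilon\lambda}8+l\min\{b_t,\tfrac14\}.$$
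By (A.5), $b_{t_0}\ge\epsilon\lambda s/16\gtrsim\epsilon s/(n\sigma)$.

We also have $b_{t_0}\ge b^*$. Otherwise the direction $(\theta,1)$ is feasible for all $t\le t_0$, and optimality gives
$$\theta p(a_t-\bar a_t)+p(b_t-\bar b_t)\ge\frac\theta{8\sqrt n}.$$
Then (A.5) gives $\theta a_{t_0}+b_{t_0}\ge2b^*$. Since $\theta a_{t_0}\le2\theta r\le b^*$, this is a contradiction.

The two lower bounds on $b_{t_0}$ and Lemma A.1(b) give $b_T\gtrsim\delta/\sigma\ge1/c_1$, with an implied constant independent of $c_1$. For small $c_1$ this contradicts $b_T<\frac12$. Hence $w_2^T=\phi_A/2$.

**Step 7: The gap.** Fix one element of $A$. For $y\notin A$, let $B_y$ be $A$ with that element replaced by $y$. Lemma A.3 evaluates (A.7) at $w^T$ for training labels. For the other labels, we use $B_y$, Lemma A.2(c) and $\sigma\le1/16$.

| Term | $y\in A$ | $y\notin A$ |
|---|---|---|
| $-\langle e_y,w_1\rangle$ | $-a_T/\sqrt n$ | $0$ |
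| maximum over $B\ni y$ | $-\lambda/2$ | $\ge-\lambda/2+\sigma/16$ |
| $\sqrt{1+l}\,\operatorname{dist}(w_2,C_y)$ | $\sqrt l/4$ | $\ge\sqrt l/4+\sigma/32$ |

So the loss of every unseen label exceeds the training loss by $\Omega(\epsilon\sigma+\sqrt l\,\sigma+\sigma^2)$. Unseen labels have mass $1-n^{-3}$. Samples with repeated labels change the expectation by $O(n^{-2})$, which is negligible because $\sigma^2\ge1/n$ and $n$ is large. Thus $\mathcal E_{gen}\gtrsim\eta\bar\delta+\bar\delta^2$. ∎

### A.6 Proof of Thm. 4.7

Here $n\bar\delta^2\ge C$, so Step 3 of A.5 applies when $C$ is large. Use the construction of Step 4 with $l=0$, $r=\frac14$ and $\theta=1/(2k)$, and call its polytope $W_0$. Add $\frac1{16}\operatorname{dist}(w,W_0)^2$ to $g$, and let $W$ be the unit ball. The problem belongs to $\mathcal H(\epsilon,0)$, and $h(0;y)=0$. Condition on distinct training labels with set $A$.

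**Step 1: Near-minimizers encode the dataset.** Put
$$f=(\chi_A/\sqrt n,\ \epsilon\lambda\phi_A),\qquad w^*=\big((r+\theta/2)\chi_A,\ \phi_A/2\big),\qquad\mu=\theta/\sqrt n+\epsilon\lambda .$$
For $w'\in W_0$, (A.6) and $\|w'_2\|\le\frac12$ give
$$\langle f,w^*-w'\rangle\ge\mu\big(\tfrac12-\langle w'_2,\phi_A\rangle\big)\ge\mu\|w'_2-\phi_A/2\|^2 .$$
The point $w^*+f$ lies in the unit ball for large $n$. By Lemma A.3,
$$8R_S(w^*+f)\le-\langle f,w^*\rangle-\tfrac12\|f\|^2.\tag{A.8}$$

Write any $w$ as $w'+e$, where $w'$ is its projection onto $W_0$. The same lemma gives $8R_S(w)\ge-\langle f,w\rangle+\frac12\|e\|^2$. Subtracting (A.8),
$$8\big(R_S(w)-\min_WR_S\big)\ge\mu\|w'_2-\phi_A/2\|^2+\tfrac12\|e-f\|^2 .$$

One of $\sqrt\tau/n^{3/4}$ and $\epsilon\tau/n$ is at least $\delta/2\ge\sigma/(2c_1)$. Therefore
$$\tau\mu\ge\frac\tau{2\sigma^2n^{3/2}}+\frac{\epsilon\tau}{2n\sigma}\ge\frac1{4c_1}.$$
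The conditional optimization error is at most $2/\tau$. For $c_1$ small and $C$ large, we conclude that
$$\mathbb E\|\hat w_2-\phi_A/2\|\le\sqrt{16/(\tau\mu)}+\sqrt{32/\tau}+\lambda\le\tfrac1{64}.$$

**Step 2: The test loss.** Let $\bar\psi$ be the average of $\psi_{B_y,y}$ over $y\notin A$. Lemma A.2(c) gives $\langle\bar\psi,\phi_A\rangle\ge\sigma/8$. Lemma A.2(d) gives $\|\bar\psi\|^2\le2\sigma^2+1/(N-n)\le4\sigma^2$. Hence $\mathbb E\langle\bar\psi,\hat w_2\rangle\ge\sigma/32$.

For $y\notin A$ and $w\in W$,
$$8h(w;y)\ge-\langle e_y,w_1\rangle+\epsilon\big(\langle\psi_{B_y,y},w_2\rangle-\lambda\big)+\tfrac12\langle\psi_{B_y,y},w_2\rangle_+^2 .$$
Average over $y\notin A$, take expectations, and use Jensen's inequality and $\lambda\le\sigma/64$. The first term, the labels in $A$, and the samples with repeated labels each contribute $O(n^{-2})$. Thus, without conditioning,
$$\mathbb ER_{\mathcal D}(\hat w)\gtrsim\epsilon\bar\delta+\bar\delta^2,\qquad R_{\mathcal D}(0)=0 .$$

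Finally, $\min_WR_S\le0$ always, and (A.8) gives $\min_WR_S\le-1/(32\sqrt n)$ for distinct labels. Since $\tau\ge C\sqrt n$, we have $\mathbb ER_S(\hat w)\le-1/(128\sqrt n)$. Hence $\mathcal E_{gen}\gtrsim n^{-1/2}+\epsilon\bar\delta+\bar\delta^2\ge\Gamma$. ∎

### A.7 Proof of Corollaries 5.1–5.3

**Corollary 5.1.** Here $P=1$, $s=\tau$ and $\delta\asymp\sqrt\tau/n^{3/4}+\epsilon\tau/n\ge n^{-1/2}$. The middle entry of the minimum defining $\Gamma$ can therefore be dropped, up to a constant. Expand the last entry and use $\epsilon\sqrt\tau/n^{3/4}\le n^{-1/2}+\epsilon^2\tau/n$. ∎

**Corollary 5.2.** Here $\frac12\le s\le1$, $\eta\ge1$ and $P=\prod_{t=1}^T(1+q/t)\asymp T^q$. So $\Gamma=\min\{1,sP/n\}$. ∎

**Corollary 5.3.** Write $\delta_\epsilon$ and $\Gamma_\epsilon$ to show the radius. Both are nondecreasing in $\epsilon$.

Suppose that $\epsilon\le\epsilon^*$. If $s\ge n^{3/2}$, then $\Gamma_0=\Gamma_\epsilon=1$. Otherwise $\epsilon\sqrt s\le n^{1/4}$, so $\delta_\epsilon\le2\delta_0$. Since $\epsilon\le\max\{\sqrt l,n^{-1/4}\}$, we also have $\epsilon\delta_0\le\sqrt l\,\delta_0+n^{-1/2}+\delta_0^2$. Hence $\Gamma_\epsilon\asymp\Gamma_0$.

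Now suppose that $\epsilon=K\epsilon^*$. By taking $p$ large and extending the schedule continuously, we can give either $\delta_0$ or $\delta_\epsilon$ any positive value.

- If $l\ge1/n$, choose $\delta_0=\epsilon^*$. Then $\Gamma_0\le3(\epsilon^*)^2$ and $\Gamma_\epsilon\ge K(\epsilon^*)^2$.
- If $l<1/n$, choose $\delta_\epsilon=1$. Then $\Gamma_\epsilon=1$. Since $\delta_\epsilon\ge P\epsilon s/n$, we have $\Gamma_0\le\delta_0\le n^{1/4}/(\epsilon\sqrt s)$. If $s=1/l$, this is at most $1/K$. Otherwise $P\le e^2$, which forces $s\gtrsim n/\epsilon$. Then $\Gamma_0\lesssim(\epsilon\sqrt n)^{-1/2}\le K^{-1/2}$. ∎
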